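# Networks with unicyclic components: optimization and separation in polynomial time for every fixed girth bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimum weight spanning subgraphs whose connected components are unicyclic and whose cycles have more than $p$ edges. Ben-Ameur, Hadji and Ouorou separated one family of facets of the associated polytope in polynomial time. We show that, for every fixed $p$, all valid inequalities can be separated in polynomial time. This follows from a deterministic algorithm that solves the design problem in $p^{O(p)}n^2m$ operations on a graph with $n$ vertices and $m$ edges. For unrestricted $p$, we give an exact extended formulation of exponential size, and we extend their family to a larger one that is separated by a minimum cost flow. On complete graphs with $p\le n-2$, we determine which of the new inequalities define facets.

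**Keywords:** *Network design, polyhedra, separation, fixed-parameter algorithms*

## 1 Introduction

Let $G=(V,E)$ be a weighted graph and let $p\ge2$. We look for a spanning subgraph of minimum weight in which every connected component contains exactly one cycle and every cycle has at least $p+1$ edges. Ben-Ameur, Hadji and Ouorou [3, 4] introduced this problem to model networks protected by rings. The convex hull of its solutions is denoted by $P(G,p)$.

The extreme values of $p$ are classical. For $p=2$ the solutions are the bases of the bicircular matroid [10], and for $p=|V|-1$ they are the traveling salesman tours.

For intermediate values, three families of nontrivial facets are given in [3]. Two are NP-hard to separate when $p$ is part of the input. The main algorithmic result of [3] is that the third can be separated by a maximum flow. The complexity of the design problem for small $p$ is left open there, and we know of no earlier answer for any fixed $p\ge3$. One might expect hardness, since the analogous problem for two-factors is NP-hard for $p=5$ [5]. We prove the following.

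**Theorem 1.1** *Let $G$ be a simple connected graph with $n$ vertices and $m$ edges, and let $2\le p\le n-1$.*

*(i) For any rational weights, a deterministic algorithm finds an optimal solution, or reports that there is none, in $p^{O(p)}n^2m$ arithmetic operations.*

*(ii) Given a rational vector $x$, one can decide whether $x\in P(G,p)$, and otherwise find a violated valid inequality, in time $p^{O(p)}$ times a fixed polynomial in the input size.*

Polynomial separation thus extends from one family to the whole polytope when $p$ is fixed, and even when $p=O(\log n/\log\log n)$. The dependence on $p$ cannot be polynomial unless P = NP.

Two further results need no bound on $p$. We describe $P(G,p)$ exactly by a formulation with one variable per cycle. We also generalize the family separated in [3], which involves three sets of vertices, to any number of sets. This gives new facets that can still be separated in strongly polynomial time.

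The closest related work concerns long cycles in unweighted graphs. Gabow and Nie [8] reduced the search for such a cycle to the fundamental cycles of a depth-first search tree and to cycles of bounded length. A version for arbitrary spanning trees appears in [1, Lemma 7.1]. Our Proposition 4.1 is a weighted counterpart, which also controls the cost of attaching the other vertices.

We also use colour-coding [2] with the hash functions of [7]. Our cycle variables are in the spirit of the component formulations for Steiner trees [11]. Inequalities indexed by ordered partitions are familiar from hop-constrained paths [6].

Section 2 sets up the notation and the formulation. Section 3 proves that the formulation is exact and studies the new inequalities. Section 4 contains the algorithms. The proof of Theorem 1.1 does not use Section 3.2.

## 2 Notation and Mathematical Formulation

Throughout, $G$ and $p$ are as in Theorem 1.1. Subgraphs are identified with their edge sets. A cycle is *long* if it has at least $p+1$ edges. A *solution* is a spanning subgraph with unicyclic components and only long cycles. Every solution has $n$ edges. We direct its non-cycle edges towards the cycles and call them *hanging arcs*.

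The set of edges at a vertex $v$ is $\delta(v)$. For disjoint vertex sets $A$ and $B$, we write $x(A)$ for the sum of $x$ over the edges inside $A$, and $x(A,B)$ for the sum over the edges between $A$ and $B$. The inequalities separated in [3], numbered (5) there, are

$$\sum_{v\in A}\bigl(2-x(\delta(v))\bigr)+\sum_{v\in B}\bigl(x(\delta(v))-2\bigr)-x(A,B)\le n-p-1. \tag{1}$$

Replace each edge by two opposite arcs, and let $\delta^+(X)$ be the set of arcs leaving $X$. We use a variable $y_{uv}$ for each arc and a variable $\lambda_C$ for each long cycle:

$$\begin{aligned}
&x_{uv}=y_{uv}+y_{vu}+\sum_{C\ni uv}\lambda_C, && uv\in E,\\
&y(\delta^+(X))+\sum_{C\text{ meets }X}\lambda_C\ge1, && \emptyset\ne X\subseteq V,\\
&x(E)=n,\quad y\ge0,\quad\lambda\ge0.
\end{aligned}\tag{2}$$

Every solution satisfies (2), with $y$ marking its hanging arcs and $\lambda$ its cycles. Indeed, if $X$ meets none of its cycles, following hanging arcs from a vertex of $X$ eventually leads out of $X$.

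Adding a constant to all weights does not change the optimal solutions, so we assume $w>0$. A *$t$-component* is the vertex set of a component of $(V,\{e:w_e\le t\})$. Let $\kappa_t$ be the number of $t$-components, and let $h_t(C)$ be the number of them that meet a cycle $C$.

Fix a minimum spanning tree $T$. By Kruskal's algorithm, $T$ and $G$ have the same $t$-components. Hence $T$ has $\kappa_t-1$ edges heavier than $t$, and

$$w(T)=\int_0^\infty(\kappa_t-1)\,dt. \tag{3}$$

This formula also holds in connected multigraphs.

A *unicycle* is a connected spanning subgraph with $n$ edges. The *price* of a cycle $C$ is

$$\pi(C)=\min\{w(F):F\text{ is a unicycle containing }C\}-w(T).$$

**Lemma 2.1** *Let $C$ be a cycle.*

*(a) We have $w_e\le\pi(C)$ for all $e\in C$. In particular, $C$ lies in a single $t$-component when $t\ge\pi(C)$.*

*(b) We have $w(C)=\int_0^{\pi(C)}h_t(C)\,dt$.*

*(c) The minimum defining $\pi(C)$ is attained by some $F$ with $F\setminus C\subseteq T$.*

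*Proof.* If $F$ is a unicycle containing $C$ and $e\in C$, then $F-e$ is a spanning tree. This gives (a).

Contract the vertices of $C$ into one. The unicycles containing $C$ correspond to the spanning trees of the contracted graph, whose number of $t$-components is $\kappa_t-h_t(C)+1$. Applying (3) to both graphs gives

$$\pi(C)=w(C)-\int_0^\infty(h_t(C)-1)\,dt.$$

The integrand vanishes for $t\ge\pi(C)$, and (b) follows. The $t$-components of the contracted graph are unchanged if only the edges of $T$ are kept, which gives (c). ∎

## 3 A polyhedral study

### 3.1 A complete description

A $t$-component is *served* if it contains a long cycle of price at most $t$. Let $\mathcal U_t$ be the set of $t$-components that are not served. A family $\mathcal C$ of long cycles is *sufficient* if, for every $t$, each served $t$-component contains a member of $\mathcal C$ of price at most $t$. For example, the family of all long cycles is sufficient.

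The *greedy procedure* scans $\mathcal C$ by nondecreasing price. It keeps $C$ if the $\pi(C)$-component containing $C$ contains no cycle kept earlier. It then contracts all vertices of the kept cycles into a single vertex. Its output consists of the kept cycles and a minimum spanning tree of the contracted graph.

**Proposition 3.1** *Suppose that $G$ has a long cycle, that $w>0$, and that $\mathcal C$ is sufficient. Put $\Phi=\int_0^\infty|\mathcal U_t|\,dt$. Every point of (2) satisfies $w\cdot x\ge\Phi$, and the greedy procedure returns a solution of weight $\Phi$.*

*Proof.* Let $(x,y,\lambda)$ satisfy (2). An arc leaving a $t$-component is heavier than $t$, so

$$\sum_{uv\in E}w_{uv}(y_{uv}+y_{vu})\ge\int_0^\infty\sum_{X\in\mathcal U_t}y(\delta^+(X))\,dt.$$

A long cycle $C$ meets no member of $\mathcal U_t$ when $t\ge\pi(C)$. By Lemma 2.1(b),

$$w(C)\ge\int_0^\infty|\{X\in\mathcal U_t:C\text{ meets }X\}|\,dt.$$

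Multiply the last inequality by $\lambda_C$, sum over $C$, and add the previous one. The constraints of (2) then give $w\cdot x\ge\Phi$.

Now let $C_1,\dots,C_j$ be the kept cycles, in order. For $i<l$, the cycles $C_i$ and $C_l$ lie in different $\pi(C_l)$-components. This has two consequences. First, the kept cycles are vertex-disjoint, so the output $F$ is a solution. Second, a $t$-component that meets a kept cycle of price greater than $t$ meets no other kept cycle.

Let $H_t$ be the number of $t$-components meeting a kept cycle. By (3) and Lemma 2.1(b),

$$w(F)=\int_0^\infty\Bigl(\kappa_t-H_t+\sum_{i:\,\pi(C_i)>t}h_t(C_i)\Bigr)dt.$$

By the second consequence, the integrand counts the $t$-components that meet no kept cycle of price at most $t$.

A $t$-component meeting such a cycle contains it, and is therefore served. Conversely, a served $t$-component contains some $C\in\mathcal C$ with $\pi(C)\le t$. Either $C$ was kept, or it was rejected because of a kept cycle of no greater price in the same $t$-component. The integrand is therefore $|\mathcal U_t|$. ∎

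**Proposition 3.2** *For every $p$, the projection of (2) onto the variables $x$ is $P(G,p)$.*

*Proof.* If there is no long cycle, the constraint for $X=V$ fails and both sets are empty. Otherwise the projection is a polytope containing $P(G,p)$. By Proposition 3.1, the two polytopes give the same minimum for every $w>0$. Both lie in the hyperplane $x(E)=n$, so they give the same minimum for every $w$. ∎

### 3.2 Layer inequalities

We now generalize (1). Write $z^+=\max(z,0)$.

**Proposition 3.3** *For every $d:V\to\mathbb Z$, the following layer inequality is valid for $P(G,p)$:*

$$\sum_{v\in V}d(v)\bigl(2-x(\delta(v))\bigr)-\sum_{uv\in E}\bigl(|d(u)-d(v)|-1\bigr)^+x_{uv}\le n-p-1. \tag{4}$$

*A solution is tight if and only if it has a single cycle, this cycle has $p+1$ edges, $d$ changes by at most one along each of them, and $d$ strictly decreases along every hanging arc.*

*Proof.* In a solution, $2-x(\delta(v))$ is the number of hanging arcs leaving $v$ minus the number entering $v$. A hanging arc $(u,v)$ with $\Delta=d(u)-d(v)$ thus contributes $\Delta-(|\Delta|-1)^+$ to the left side. This is at most $1$, with equality exactly when $\Delta\ge1$. A cycle edge contributes $-(|\Delta|-1)^+\le0$. There are at most $n-p-1$ hanging arcs, and both claims follow. ∎

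Inequality (1) is the case where $d$ is $1$ on $A$, $-1$ on $B$ and $0$ elsewhere.

Since $x(E)=n$, adding a constant to $d$ changes nothing. Suppose that $d$ skips a value $j$, and lower $d$ by one on $S=\{v:d(v)>j\}$. The left side of (4) increases by $2(x(S)+x(S,V\setminus S)-|S|)$. This is nonnegative on $P(G,2)$, so the inequality is at least as strong as before.

We may therefore assume that $d$ takes exactly the values $0,\dots,q$. Put

$$L_i=d^{-1}(i),\qquad n_i=|L_i|,\qquad \sigma_i=n_1+\dots+n_i,\qquad k=p+1-n_0.$$

In (4), an edge inside $L_i$ has coefficient $-2i$, and an edge from $L_i$ to an earlier layer has coefficient $-(2i-1)$. For $q\le2$ we recover (1), whose facets are characterized in [3, Proposition 3.7]. We settle all larger $q$.

**Proposition 3.4** *Let $G$ be complete, $p\le n-2$ and $q\ge3$. Inequality (4) defines a facet of $P(G,p)$ if and only if both of the following hold:*

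*(a) $k\ge2q$, or $k=2q-1$ and $n_q=1$;*

*(b) for each $1\le i<q$, either $n_i\ge3$, or $n_i=2$ and $\sigma_i\ge k+1$.*

*Proof.* Here $P(G,p)$ has dimension $m-1$ [3, Proposition 3.3]. Hamiltonian cycles are not tight, so the face is proper. It is therefore a facet exactly when it is nonempty and all its equations are combinations of $x(E)=n$ and equality in (4).

Call a cycle *admissible* if it contains $L_0$ and exactly $k$ other vertices, and each of its edges lies inside a layer or joins consecutive layers. The tight solutions are obtained by taking an admissible cycle and joining each remaining vertex to any vertex of an earlier layer. An admissible cycle meeting $L_j$ has at least two vertices in each of $L_1,\dots,L_{j-1}$.

*Necessity.* In a combination of the two equations above, the coefficients are either all equal or take at least three values. They are also invariant under permutations inside a layer. It suffices to find an equation of the face that lacks one of these properties.

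Suppose that (a) fails, or that $n_i=1$ for some $1\le i<q$. If $n_q\ge2$, no admissible cycle has two vertices in $L_q$, so the face satisfies $x(L_q)=0$. If $L_q=\{u\}$, no admissible cycle contains $u$, so the face satisfies $x(\delta(u))=1$.

Suppose next that $L_i=\{u,v\}$ and $\sigma_i\le k$ for some $1\le i<q$. Every admissible cycle contains $u$ and $v$. Each of them has one cycle neighbour in $L_{i-1}$ if the cycle meets $L_{i+1}$ or uses $uv$, and two otherwise. Hence the face satisfies $x(u,L_{i-1})=x(v,L_{i-1})$.

*Sufficiency.* Assume (a) and (b). Then $k\ge5$ and $n_1\ge3$. Also $\sigma_q\ge k+1$, because $p\le n-2$.

Call an integer vector $\ell=(\ell_1,\dots,\ell_q)$ *regular* if $0\le\ell_i\le n_i$ for all $i$, and $\ell_j>0$ implies $\ell_i\ge2$ for $1\le i<j$. Its *depth* is the last index $j$ with $\ell_j>0$. A *profile* is a regular vector with sum $k$. Suppose that $\ell'\le\ell''$ are regular, with sums at most $k$ and at least $k$ respectively. Raising $\ell'$ towards $\ell''$, one unit at a time and in order of increasing index, produces a profile between them. We call this *filling*.

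A regular vector of depth $j$ gives *plain* cycles. Such a cycle traverses all of $L_0$, passes through $L_1,\dots,L_j$, and returns through $L_{j-1},\dots,L_1$. Each passage through a layer is a nonempty path, called a *block*, and $\ell_i$ vertices of $L_i$ are used in total. The vertices and the block sizes are otherwise arbitrary. Plain cycles of profiles are admissible, so the face is nonempty.

Let $a\cdot x$ be constant on the face. We determine $a$ in three steps.

*Step 1: edges between layers.* Fix $i\ge1$. If $n_i\ge3$ or $i=q$, let $\ell^{(i)}$ be $(n_1,\dots,n_q)$ with entry $i$ lowered by one. Otherwise let $\ell^{(i)}=(n_1,\dots,n_{i-1},1,0,\dots,0)$. This vector is regular and has sum at least $k$. By filling, any $u\in L_i$ is avoided by some admissible cycle. All edges from $u$ to earlier layers therefore have the same coefficient, say $a_u$.

It follows that

$$\operatorname{val}(C)=a(C)-\sum_{u\in V(C)\setminus L_0}a_u$$

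is the same for all admissible cycles $C$. Charge each edge between layers to its end in the later layer. A block $u_1,\dots,u_s$ leading from the previous layer to the next then contributes

$$\sum_{j=2}^s(a_{u_{j-1}u_j}-a_{u_j}) \tag{5}$$

to $\operatorname{val}(C)$. A block with both ends joined to the previous layer contributes (5) plus $a_{u_s}$.

*Step 2: in each layer, the numbers $a_u$ are equal, and so are the coefficients of the inner edges.* All Hamiltonian paths of $L_0$ have the same $a$-weight. Deleting different edges from Hamiltonian cycles of $L_0$ proves the claim for the edges of $L_0$; it is trivial if $n_0\le2$. Now let $i\ge1$ and $n_i\ge2$.

Suppose first that $i<q$, $n_i\ge3$ and $k\ge2i+2$. Fill from $(2,\dots,2,3,1,0,\dots,0)$, with the $3$ in position $i$. Give the two blocks in $L_i$ the sizes $1$ and $s$, so that $2\le s<n_i$. The singleton contributes zero, so (5) is the same for all paths on $s$ vertices of $L_i$. Changing the last vertex shows that $a_{uv}-a_v$ does not depend on $v$. Changing the first shows that it does not depend on $u$. It is thus constant, and exchanging $u$ and $v$ gives $a_u=a_v$. The claim follows.

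In all other cases we have $i\ge2$, $k\ge2i$ and $\sigma_i\ge k+1$. This is clear if $i=q$ or $n_i=2$. The only remaining possibility is $i=q-1$ and $k=2q-1$. There $\sigma_i\le k$ would give $3(q-1)\le2q-1$ by (b), contrary to $q\ge3$.

If $\sigma_{i-1}\ge k-1$, there are profiles of depth $i$ with $\ell_i=1$ and with $\ell_i=2$. Their deepest blocks contribute $a_u$ and $a_{uv}$ respectively, which proves the claim.

If $\sigma_{i-1}\le k-2$, then $n_{i-1}\ge3$, and $s=k-\sigma_{i-1}$ satisfies $2\le s<n_i$. A plain cycle of $(n_1,\dots,n_{i-1},s-1,0,\dots,0)$ has an edge inside $L_{i-1}$ and can avoid any two given vertices $u,v\in L_i$. Subdividing that edge by $u$ or by $v$ gives admissible cycles, so $a_u=a_v$. Next take a plain cycle of $(n_1,\dots,n_{i-1},s,0,\dots,0)$ and change the last vertex of its deepest block. This shows that adjacent edges inside $L_i$ have equal coefficients.

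*Step 3: comparing the layers.* Let $\alpha_i$ be the value of $a_u$ on $L_i$, and $\beta_i$ the coefficient of the edges inside $L_i$. For $i\ge1$, put $\gamma_i=\alpha_i-\beta_{i-1}$ and $\varepsilon_i=\beta_i-\alpha_i$. If $n_0=1$, define $\beta_0$ by $\gamma_1=\varepsilon_1$. If $n_q=1$, define $\beta_q$ by $\varepsilon_q=\varepsilon_1$.

Suppose that an admissible cycle $C$ has $\ell_i$ vertices in $L_i$ and $2r_i$ edges between $L_{i-1}$ and $L_i$, and put $r_{q+1}=0$. It has $n_0-r_1$ edges inside $L_0$ and $\ell_i-r_i-r_{i+1}$ edges inside $L_i$. Hence

$$\operatorname{val}(C)=n_0\beta_0+\sum_{i=1}^q\bigl(r_i\gamma_i+(\ell_i-r_i)\varepsilon_i\bigr). \tag{6}$$

For a plain cycle, $r_i=1$ up to the depth and $r_i=0$ beyond it.

We use the following *splitting argument*. Let $\ell$ be a profile with $\ell_i\ge2$ that stays regular when $\ell_i$ is lowered by one. Suppose that $\ell_{i-1}\ge3$, or that $i=1$ and $n_0\ge2$. A plain cycle of the lowered vector has an edge inside $L_{i-1}$. Subdivide it by an unused vertex of $L_i$. In (6), the resulting cycle differs from a plain cycle of $\ell$ only in having $r_i=2$. Thus $\gamma_i=\varepsilon_i$.

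When $n_0\ge2$, splitting a profile with $\ell_1\ge3$ gives $\gamma_1=\varepsilon_1$. Now let $i\ge2$, and assume that $\gamma_j=\varepsilon_j=\varepsilon_1$ for all $j<i$.

Suppose that $\sigma_{i-1}\ge k$. There is a profile of depth less than $i$, one of depth $i$ with $\ell_i=1$, and, if $n_i\ge2$, one of depth $i$ with $\ell_i=2$. Comparing their plain cycles in (6) gives $\gamma_i=\varepsilon_i=\varepsilon_1$.

Suppose that $\sigma_{i-1}<k$. Then $n_1,\dots,n_{i-1}\ge3$, $n_i\ge2$ and $k\ge\max(5,3i-2)\ge2i+1$. Filling from zero towards $\ell^{(i)}$ gives a profile with $\ell_1\ge3$ and $1\le\ell_i<n_i$. Moving one unit from $\ell_1$ to $\ell_i$ shows that $\varepsilon_i=\varepsilon_1$. To obtain $\gamma_i=\varepsilon_i$, apply the splitting argument to the following profile.

- If $\sigma_i\ge k$, fill from the vector $(2,\dots,2,3,2,0,\dots,0)$ of depth $i$ towards $(n_1,\dots,n_i,0,\dots,0)$.
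- If $\sigma_i<k$, then $n_i\ge3$. Take a profile beginning with $n_1,\dots,n_i$.

By induction, $\beta_0,\alpha_1,\beta_1,\dots,\alpha_q,\beta_q$ is an arithmetic progression. So $a$ is a combination of the all-one vector and the coefficient vector of (4). ∎

For example, take $q\ge3$, $n_0=1$, $n_1=\dots=n_q=3$ and $2q\le p\le3q-1$. We obtain a facet with $2q$ distinct coefficients. This number is unchanged by scaling or by adding a multiple of $x(E)=n$. Every inequality listed in [3] has at most five distinct coefficients, so these facets are not implied by those inequalities.

## 4 Optimization and Separation Algorithms

### 4.1 The whole polytope

By Proposition 3.1, it is enough to compute a small sufficient family. Call a long cycle *local* if it has at most $2p-2$ edges and the ends of each of its edges are at most $p-1$ edges apart in $T$.

**Proposition 4.1** *The local cycles and the long fundamental cycles of $T$ together form a sufficient family.*

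*Proof.* Let $X$ be a served $t$-component. Consider the unicycles of weight at most $w(T)+t$ whose cycle is long and lies in $X$. Choose one, $F$, with $|F\cap T|$ maximum, and let $C$ be its cycle. Then $\pi(C)\le t$.

Suppose that some $e\in C\setminus T$ has a long fundamental cycle. The unicycle $T+e$ shows that this cycle has price at most $w_e$, and $w_e\le t$ by Lemma 2.1(a). The cycle meets $X$, so it lies in $X$ and we are done.

Otherwise the ends of every edge of $C$ are at most $p-1$ edges apart in $T$. Moreover $T\not\subseteq F$, since $C$ is not a fundamental cycle. It remains to show that $|C|\le2p-2$.

Suppose that $|C|\ge2p-1$, and take $f\in T\setminus F$. Let $Q$ be a path in $F$ joining the ends of $f$ with as few edges as possible. It uses at most half of the edges of $C$, so it misses at least $p$ of them. Some edge $e\in Q$ joins the two components of $T-f$. Then $e\notin T$, and $w_e\ge w_f$ by the minimality of $T$.

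The graph $F'=F+f-e$ is a unicycle with $w(F')\le w(F)$. If $e\notin C$, its cycle is $C$. If $e\in C$, its cycle is the symmetric difference of $C$ and $Q+f$, which contains $f$ and at least $p$ edges of $C$. In both cases the cycle is long, has price at most $t$ and meets $X$. It therefore lies in $X$. Since $|F'\cap T|>|F\cap T|$, this contradicts the choice of $F$. ∎

Enumerating the local cycles already solves the problem in time $n^{O(p)}$. We now remove $p$ from the exponent of $n$.

**Proposition 4.2** *Given $r\in V$, an algorithm using $p^{O(p)}nm$ operations returns either a long cycle through $r$ or nothing. If $r$ lies on a local cycle $C$, it returns a cycle of price at most $\pi(C)$.*

*Proof.* Root $T$ at $r$. Let $\omega(z)$ be the weight of the edge from $z$ to its parent, with $\omega(r)=0$. Given a vertex set $D$ containing $r$, let $\tau(u)$ be the first vertex of $D$ on the path of $T$ from $u$ to $r$. In particular, $\tau(u)=u$ for $u\in D$.

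Consider a cycle $C$ with vertices $u_1=r,u_2,\dots,u_s$ such that the $\tau(u_i)$ are distinct. Delete from $T$ the parent edges of $\tau(u_2),\dots,\tau(u_s)$. This leaves $s$ subtrees, and the one rooted at $\tau(u_i)$ contains $u_i$. Each subtree thus contains exactly one vertex of $C$, and together with $C$ they form a unicycle. Hence

$$\pi(C)\le w(C)-\sum_{i=1}^s\omega(\tau(u_i)). \tag{7}$$

We next show that, for a local cycle, equality in (7) can be ensured by prescribing $D$ on a small set. Let $C$ be a local cycle with vertices $u_1=r,\dots,u_s$. By Lemma 2.1(c), a cheapest unicycle containing $C$ consists of $C$ and $s$ subtrees of $T$ that partition $V$, each containing one $u_i$. Let $z_i$ be the root of the subtree containing $u_i$. The edges of $T$ outside these subtrees are the parent edges of $z_2,\dots,z_s$, so

$$\pi(C)=w(C)-\sum_{i=1}^s\omega(z_i).$$

Let $W$ be the set of vertices on the paths of $T$ joining consecutive vertices of $C$. Since $C$ is local, $|W|\le K$, where $K=2p^2$. The set $W$ spans a subtree containing $r$ and all the $u_i$, so it contains the path from each $u_i$ to $r$. If $D\cap W=\{z_1,\dots,z_s\}$, then $\tau(u_i)=z_i$ for all $i$, and (7) is an equality.

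To find such a set $D$, identify $V$ with $\{1,\dots,n\}$ and take a prime $\rho$ with $n<\rho\le2n$. Following [7], define the colourings

$$\chi_a(v)=(av\bmod\rho)\bmod K^2,\qquad 1\le a<\rho.$$

If distinct vertices $u,v$ receive the same colour, then $a(u-v)\equiv\pm jK^2\pmod\rho$ for some $1\le j\le(\rho-1)/K^2$. This happens for at most $2(\rho-1)/K^2$ values of $a$. Since $W$ has fewer than $K^2/2$ pairs, some $\chi_a$ is injective on $W$.

The algorithm tries every $a$, every $s$ with $p+1\le s\le2p-2$, and every sequence of distinct colours $c_1=\chi_a(r),c_2,\dots,c_s$. There are $p^{O(p)}n$ trials. In each trial, put

$$D=\chi_a^{-1}(\{c_1,\dots,c_s\}),\qquad V_i=\{u:\chi_a(\tau(u))=c_i\}.$$

The sets $V_i$ are disjoint and $r\in V_1$. Every closed walk $r,u_2,\dots,u_s,r$ with $u_i\in V_i$ is therefore a long cycle to which (7) applies. Minimizing the right side of (7) over these walks is a shortest path problem in an acyclic graph of size $O(m)$. We return a cycle attaining the smallest value over all trials, if any trial finds one.

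For a local cycle $C$ through $r$, some trial has $\chi_a$ injective on $W$ and $c_i=\chi_a(z_i)$ for all $i$. In that trial $C$ is a candidate of value $\pi(C)$. By (7), the returned cycle has price at most $\pi(C)$. ∎

*Proof of Theorem 1.1.* Let $\mathcal C$ consist of the long fundamental cycles of $T$ and the cycles returned by Proposition 4.2 for all $r\in V$. Suppose that a $t$-component contains a local cycle of price at most $t$, and let $r$ be a vertex of that cycle. The cycle returned for $r$ also has price at most $t$, so it lies in the same $t$-component. By Proposition 4.1, $\mathcal C$ is sufficient.

In particular, if $\mathcal C$ is empty, then $G$ has no long cycle and there is no solution. Otherwise the greedy procedure returns an optimal solution, by Proposition 3.1.

Building $\mathcal C$ takes $p^{O(p)}n^2m$ operations, and $|\mathcal C|\le m+1$. The fundamental cycle of an edge $e$ has price $w_e$. Each of the at most $n$ other prices needs one minimum spanning tree computation. Each test of the greedy procedure takes $O(m)$ operations. This proves (i). All numbers involved have polynomial encoding length.

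For a 0-1 polytope, separation reduces to linear optimization with polynomially many oracle calls and polynomial additional time [9, Theorem 6.4.9]. These polynomials do not depend on $p$, so (ii) follows from (i). ∎

### 4.2 Layer inequalities for arbitrary $p$

The cutting plane algorithm of [3] starts from the bicircular base polytope $P(G,2)$. We separate (4) at any of its points.

**Proposition 4.3** *Given a rational $x\in P(G,2)$ and any $p$, one can find a most violated inequality (4), or show that none is violated, in strongly polynomial time.*

*Proof.* Give both arcs of each edge $uv$ capacity $x_{uv}$ and cost $1$. Require a net outflow of $2-x(\delta(v))$ at each vertex $v$. This flow problem is feasible. Indeed, for a vertex of $P(G,2)$ the hanging arcs form such a flow, and we can take convex combinations.

By linear programming duality, the minimum cost equals

$$\max_{d\in\mathbb R^V}\ \sum_{v\in V}d(v)\bigl(2-x(\delta(v))\bigr)-\sum_{(u,v)}\bigl(d(u)-d(v)-1\bigr)^+x_{uv},$$

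where the last sum runs over all arcs. Grouping opposite arcs turns this expression into the left side of (4).

An optimal flow can be found in strongly polynomial time [12]. Since the costs are integers, shortest paths in its residual network give an integral optimal $d$. All inequalities (4) hold if the minimum cost is at most $n-p-1$. Otherwise $d$ gives a most violated one. ∎

## 5 Conclusion and further research

For every fixed girth bound, both the design problem and the separation problem for $P(G,p)$ are polynomial, with an exponent that does not depend on the bound. For large bounds, the layer inequalities supply new facets that can be separated exactly. We have not tested either method computationally.

Two questions remain. The first is whether the factor $p^{O(p)}$ can be reduced to $2^{O(p)}$. The second is whether, for fixed $p$, formulation (2) can be replaced by an exact formulation of polynomial size.
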